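# The Price of Discretizing Time in Continuous-time Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast time-expanded networks converge to the continuous-time problem that they approximate. We consider single-commodity maximum flows with real transit times, and with capacities and nonnegative costs of bounded variation. The time step $h$ is uniform, and transit times are rounded with error $O(h)$. If all intermediate nodes have unlimited storage, the error in the optimal value is $O(h)$. In general it is $o(\sqrt h)$, and this is best possible already for fixed acyclic four-node networks with step capacities and no storage. A careful choice of step and rounding does not restore first-order convergence. For transit times of rational rank $r\ge3$, the best exponent that can be guaranteed is exactly $r/(2r-2)$, where the lower bound uses piecewise $C^1$ capacities. We then show that interpolating the transit times, instead of rounding them, gives a linear program with the same flow variables and error $O(h\log^2(1/h))$. For multicommodity flows with constant data, nonnegative transit times and unlimited storage, the same idea approximates time horizon and demands within factors $1\pm\varepsilon$ using $O(\varepsilon^{-1}\log(|E|/\varepsilon))$ time layers. Condensed time-expanded networks use $O(|V|/\varepsilon^2)$ layers.

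**Keywords** Flows over Time · Time-expanded Networks · Discretization Error · Duality Theory · Diophantine Approximation

**Mathematics Subject Classification** 90B10 · 90C35 · 49M25 · 11J13

## 1 Introduction

The standard way to solve a dynamic flow problem is to choose a time step $h$, round the transit times to multiples of $h$, and solve a static problem in the *time-expanded network*. The standard argument for continuous-time models is that this procedure is only approximate. This paper determines how much it loses in networks where

- transit times are arbitrary real numbers,
- capacities and costs depend on time,
- storage may be forbidden at some or all nodes.

In a fixed acyclic network, rounding changes the length of each path by $O(h)$, so one might expect an error of $O(h)$. This expectation is wrong. Repairing a flow requires paths in the residual network, whose backward arcs have negative transit times. Such paths can contain arbitrarily many arcs within a bounded time window, and rounding errors accumulate along them.

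**Related Literature** Time-expanded networks go back to Ford and Fulkerson [4]. Fleischer and Tardos [3] relate the discrete and continuous models for integral transit times. Philpott [14] proves a continuous-time max-flow min-cut theorem with transit times. Philpott and Craddock [15] give an adaptive discretization algorithm for a class of continuous network programs. Bläsius, Feilhauer and Westenfelder [1] show that time-dependent capacities can force optimal flows to have exponentially many changes.

Our starting point is the paper of Koch and Nasrabadi [7] on dynamic shortest paths with negative transit times. They point out that a combination of negative and irrational transit times produces behavior with no discrete counterpart. Their duality theory therefore assumes rational transit times, as do the duality theories for minimum cost flows in [8,16]. We study the quantitative question behind this assumption: what does it cost to replace real transit times by rational ones?

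The closest error analysis is that of Fleischer and Skutella [2] for constant capacities. They average a flow over short time intervals to make it insensitive to rounding. This yields approximation schemes for quickest flows, including multicommodity flows with storage and costs, based on networks with $O(|V|/\varepsilon^2)$ layers. Our upper bounds use their averaging idea. The same balance between smoothing and consistency underlies Kuznetsov's $\sqrt h$ estimate for conservation laws [10]. We know of no earlier result showing that time expansion of a fixed instance with data of bounded variation can converge more slowly than at first order.

**Our Contribution** Section 2 states the problem and its dual. Section 3 proves the upper bounds (Theorem 1). The error is $O(h)$ with unlimited storage at all intermediate nodes and $o(\sqrt h)$ in general. If the transit times have rational rank $r\ge2$, it is $O(h^{r/(2r-2)})$ for suitably chosen steps.

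Section 4 contains our main results, the matching lower bounds. They use acyclic four-node networks without storage or costs.

- With step capacities, the bound $o(\sqrt h)$ cannot be improved. Moreover, for almost all transit times in a two-parameter family, suitable step capacities make the error $\Omega(h^{2/3})$ along a sequence of steps (Theorem 2).
- For each $r\ge3$, one instance with piecewise $C^1$ capacities has error at least $h^{r/(2r-2)+o(1)}$ for *every* small step and *every* rounding with error $O(h)$ (Theorem 3).

Thus accuracy $\varepsilon$ can require almost $\varepsilon^{-2}$ layers. These lower bounds concern uniform grids, and we make no claim about adaptive ones.

Section 5 gets around the lower bounds by distributing the flow on an arc over several consecutive layers, with signed weights. The error then drops to $O(h\log^2(1/h))$ (Theorem 4). In the multicommodity setting of [2], with storage, $O(\varepsilon^{-1}\log(|E|/\varepsilon))$ layers suffice (Theorem 5). The resulting linear programs are sparse, but they are not network flow problems.

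Appendix A states the classical results that we use. Appendix B proves three technical lemmas.

## 2 Problem description and formulation

Let $G=(V,E)$ be a finite directed graph, in which loops and parallel arcs are allowed. No arc enters the *source* $s$ or leaves the *sink* $t$. All other nodes are called *inner* nodes. A set $W$ of inner nodes has unlimited storage, and the remaining inner nodes have none. We write $\delta^+(v)$ and $\delta^-(v)$ for the sets of arcs leaving and entering $v$.

An arc $e$ has a *transit time* $\tau_e\in\mathbb R$, a *capacity* $u_e:\mathbb R\to\mathbb R_{\ge0}$ and a *cost* $c_e:\mathbb R\to\mathbb R_{\ge0}$. Both functions have bounded variation, and $u_e$ vanishes outside a bounded interval. Put

$$
B:=\sum_{e\in E}\big(\operatorname{Var}u_e+\|u_e\|_\infty\operatorname{Var}c_e\big),\qquad U:=\sum_{e\in E}\|u_e\|_1 .
$$

For integrable flow rates $x=(x_e)_{e\in E}$, the *excess rate* and the *storage* at an inner node $v$ are

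$$
y_v(\theta):=\sum_{e\in\delta^-(v)}x_e(\theta-\tau_e)-\sum_{e\in\delta^+(v)}x_e(\theta),\qquad Y_v(\theta):=\int_{-\infty}^\theta y_v .
$$

We study the problem

$$
\begin{aligned}
\max\quad&\operatorname{val}(x):=\sum_{e\in\delta^-(t)}\int x_e-\sum_{e\in E}\int c_ex_e\\
\text{s.t.}\quad&0\le x_e\le u_e&&\forall e\in E,\\
&y_v=0\ \text{ a.e.}&&\forall\text{ inner }v\notin W,\\
&Y_v\ge0,\quad Y_v(\infty)=0&&\forall v\in W.
\end{aligned}\tag{P}
$$

For $c=0$ this is the maximum flow over time problem. In general, each delivered unit earns one unit of revenue. The optimal value is denoted by $\mathrm{OPT}(\tau)$. The *rational rank* of $\tau$ is the dimension of the $\mathbb Q$-linear span of the transit times.

### 2.1 Time-expanded networks

Fix $h>0$, and let $u^h,c^h$ be obtained by averaging $u,c$ over the *cells* $[jh,(j+1)h)$, $j\in\mathbb Z$. For $\tau'\in(h\mathbb Z)^E$, let $\mathrm{OPT}_h(\tau')$ be the value of (P) with data $\tau',u^h,c^h$. For these data, averaging a flow over the cells preserves its feasibility and its value. Hence $\mathrm{OPT}_h(\tau')$ is the value of the static problem in the usual time-expanded network, which has one layer per cell and holdover arcs at the nodes of $W$.

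We write $[\tau]_h$ for the vector obtained by rounding each $\tau_e$ to a nearest multiple of $h$.

### 2.2 Dual formulation

Let $\Pi$ be the set of families of measurable *potentials* $\pi_v:\mathbb R\to[0,1]$ such that $\pi_s=0$, $\pi_t=1$, and $\pi_v$ is nonincreasing for $v\in W$. Define

$$
D_\tau(\pi):=\sum_{e=(v,w)\in E}\int u_e(\theta)\big(\pi_w(\theta+\tau_e)-\pi_v(\theta)-c_e(\theta)\big)^+d\theta .
$$

For $v\in W$, the sets $\{\pi_v>\lambda\}$ are initial segments of $\mathbb R$. Integration over $\lambda\in[0,1]$ therefore gives

$$
\int\pi_vy_v\ \ge\ \inf_\theta Y_v(\theta).\tag{1}
$$

We need the following form of the max-flow min-cut theorem.

**Lemma 1** *The maximum in (P) is attained, and $\mathrm{OPT}(\tau)=\min_{\pi\in\Pi}D_\tau(\pi)$. If $\pi$ is a minimizer, then every integrable $x\ge0$, feasible or not, satisfies*

$$
\mathrm{OPT}(\tau)\ \ge\ \operatorname{val}(x)-\sum_e\|(x_e-u_e)^+\|_1+\sum_{v\text{ inner}}\int\pi_vy_v .\tag{2}
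$$

*Proof* For bounded potentials with $\pi_s=0$ and $\pi_t=1$, we have

$$
\operatorname{val}(x)+\sum_{v\text{ inner}}\int\pi_vy_v=\sum_{e=(v,w)}\int x_e\,\big(\pi_w(\cdot+\tau_e)-\pi_v-c_e\big).\tag{3}
$$

Let the inner potentials range over all bounded measurable functions, nonincreasing at the nodes of $W$. The infimum of (3) is $\operatorname{val}(x)$ if $x$ satisfies the node constraints of (P), and $-\infty$ otherwise. The maximum of (3) over $0\le x\le u$ is $D_\tau(\pi)$. This set of flows is convex and weakly compact in $L^1$. Thus the maximum in (P) is attained, and the minimax theorem gives $\mathrm{OPT}(\tau)=\inf D_\tau$.

Since $c\ge0$, truncating the potentials to $[0,1]$ does not increase $D_\tau$. The set $\Pi$ is weak\* compact, and $D_\tau$ is a supremum of weak\* continuous functions. So the infimum is attained. Finally, the bracket in (3) is at most $1$ for $\pi\in\Pi$, which gives (2). ∎

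## 3 Upper bounds on the discretization error

With Section 5 in mind, we allow operators more general than shifts. A *delay operator of norm at most $L$* is a finite sum $AF(\theta)=\sum_l\omega_lF(\theta+\sigma_l)$ with $\sum_l\omega_l=1$ and $\sum_l|\omega_l|\le L$. For a family $A=(A_e)$ of such operators, define $D_A$ by replacing $\pi_w(\cdot+\tau_e)$ with $A_e\pi_w$ in $D_\tau$. Let $D_A^h$ be the same functional for the data $u^h,c^h$.

**Lemma 2** *Let all $A_e$ have norm at most $L$, and let $\pi\in\Pi$.*

(i) $|D^h_A(\pi)-D_A(\pi)|\le LBh$.

(ii) *If $\varphi$ is a probability density supported in $[0,a]$, then $\pi*\varphi\in\Pi$ and $D_A(\pi*\varphi)\le D_A(\pi)+LBa$.*

*Proof* The positive parts in $D_A$ are at most $L$. Hence replacing $u,c$ by nonnegative $\tilde u,\tilde c$ with $\|\tilde u_e\|_\infty\le\|u_e\|_\infty$ changes $D_A(\pi)$ by at most

$$
\sum_e\big(L\|u_e-\tilde u_e\|_1+\|u_e\|_\infty\|c_e-\tilde c_e\|_1\big).
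$$

Averaging a function $F$ over the cells changes it by at most $h\operatorname{Var}F$ in $L^1$. This proves (i).

Translating $F$ by $\sigma$ changes it by at most $|\sigma|\operatorname{Var}F$ in $L^1$. Translating all potentials has the same effect as translating the data in the opposite direction. So $D_A(\pi(\cdot-\sigma))\le D_A(\pi)+LB|\sigma|$, and (ii) follows from the convexity of $D_A$. ∎

In particular, Lemmas 1 and 2 show that

$$
|\mathrm{OPT}_h(\tau')-\mathrm{OPT}(\tau')|\le Bh\qquad\forall\tau'\in(h\mathbb Z)^E.\tag{4}
$$

Any larger error is therefore caused by rounding the transit times.

**Lemma 3** *Let $\eta:=\|\tau-\tau'\|_\infty$ and $\Delta:=|\mathrm{OPT}(\tau)-\mathrm{OPT}(\tau')|$. Then $\Delta\le2\sqrt{BU\eta}$. For a fixed instance, $\Delta=o(\sqrt\eta)$ as $\tau'\to\tau$. If all inner nodes belong to $W$, then $\Delta\le\eta\sum_e\|u_e\|_\infty$.*

*Proof* Let $x$ and $\pi$ be optimal for $\tau$, and let $\varphi$ be the uniform density on $[0,a]$. The potentials $\pi*\varphi$ are Lipschitz with constant $1/a$. By Lemma 2,

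$$
\mathrm{OPT}(\tau')\le D_{\tau'}(\pi*\varphi)\le D_\tau(\pi*\varphi)+U\eta/a\le\mathrm{OPT}(\tau)+Ba+U\eta/a .
$$

Optimizing over $a$ and exchanging $\tau$ and $\tau'$ proves the first claim.

For the second claim, note that $(F*\varphi)'=(F-F(\cdot-a))/a$. Translation is continuous in $L^1$. Hence, on any fixed bounded interval, the derivatives of $\pi*\varphi$ and $x*\varphi$ have $L^1$ norm $o(1/a)$ as $a\to0$. The term $U\eta/a$ above can thus be replaced by $\eta\cdot o(1/a)$.

In the other direction, apply (2) for $\tau'$ to $x*\varphi$. Its capacity violation and its loss in value together are at most $Ba$. It satisfies the node constraints for $\tau$, and passing to $\tau'$ changes its excess rates by $\eta\cdot o(1/a)$ in $L^1$. Using (1), we conclude that $\Delta\le Ba+\eta\cdot o(1/a)$. Taking $a=\lambda\sqrt\eta$ gives $\limsup\Delta/\sqrt\eta\le B\lambda$ for every $\lambda>0$.

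If all inner nodes belong to $W$, every potential is monotone with values in $[0,1]$. A shift by at most $\eta$ changes it by at most $\eta$ in $L^1$, and the last claim follows from Lemma 1. ∎

**Theorem 1** *Fix an instance of (P), and let $\tau'\in(h\mathbb Z)^E$ satisfy $\|\tau'-\tau\|_\infty=O(h)$ as $h\to0$.*

(a) *The error $|\mathrm{OPT}(\tau)-\mathrm{OPT}_h(\tau')|$ is $o(\sqrt h)$.*

(b) *If all inner nodes have unlimited storage, the error is $O(h)$.*

(c) *If $\tau$ has rational rank $r\ge2$, then the error for $\tau'=[\tau]_h$ is $O(h^{r/(2r-2)})$ along some sequence $h\to0$.*

*Proof* Parts (a) and (b) follow from (4) and Lemma 3. For (c), let $b_0,\dots,b_{r-1}$ be a basis of the additive group generated by the transit times, with $b_0>0$. By Dirichlet's theorem, there are infinitely many $N$ such that every $b_i/b_0$ is within $N^{-r/(r-1)}$ of a multiple of $1/N$. For $h=b_0/N$ we get $\|[\tau]_h-\tau\|_\infty=O(h^{r/(r-1)})$. Now apply (4) and Lemma 3. ∎

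## 4 Lower bounds on the discretization error

Throughout this section, costs are zero and $W=\emptyset$. If the instance may depend on the perturbation, a square root is easy to produce.

*Example 1* Take one inner node with a loop of transit time $1/k$ and capacity $1$ on $[0,2]$. Flow can enter this node at unit rate during $[0,\frac1{2k})$ and leave it at unit rate during $[1,1+\frac1{2k})$. The optimal value is $\frac1{2k}$. If the transit time of the loop grows by $\eta=\frac1{2k^2}$, no flow reaches the exit while it is open. The loss is $\sqrt{\eta/2}$.

This example says nothing about the convergence rate of a fixed instance, and it relies on long paths. We now construct fixed instances in which every $s$-$t$-path has three arcs. The nodes are $s,v,w,t$. The arcs $(s,v)$ and $(w,t)$ have transit time $0$ and capacities $p$ and $q$, respectively. Several parallel *middle arcs* lead from $v$ to $w$. Capacities are zero wherever they are not specified.

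We identify functions on $\mathbb T=\mathbb R/\mathbb Z$ with periodic functions on $\mathbb R$. For a number or vector $z$, let $\|z\|$ be its distance from the integer lattice in the maximum norm. We put $\mathbf e(z):=\exp(2\pi iz)$ and $\hat F(n):=\int_0^1F(\theta)\mathbf e(-n\theta)\,d\theta$. Note that $4\|z\|\le|\mathbf e(z)-1|\le7\|z\|$.

### 4.1 Step capacities

Let $\chi$ be the periodic function that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For $z=(\alpha,\beta)\in[0,1)^2$ and an integer $M\ge1$, the instance $\mathcal I(z,M)$ is given by

$$
p=M\ \text{ on }[0,1),\qquad q=M+\chi\ \text{ on }[1,2),
$$

and five middle arcs of capacity $p$ with transit times $1,\ \alpha,\ 1+\alpha,\ \beta,\ 1+\beta$.

We look for transit times that allow the whole supply to be delivered, although they are very close to fractions that do not. To this end, define for $z\in\mathbb T^2$

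$$
\psi_n(z):=\frac1n\min\Big\{\frac1{\|z\|},\ \frac1{\sqrt n\,\|z\|^2}\Big\},\qquad\Psi(z):=\sum_{n\ge1}\psi_n(nz)\in[0,\infty].
$$

The next two lemmas are proved in Appendix B. The first uses the averaging construction of bounded flows from the work of Marks and Unger [13] on circle squaring, which builds on Laczkovich's discrepancy method [12].

**Lemma 4** *If $\Psi(\alpha,\beta)<\infty$, there are bounded measurable functions $g_1,g_2$ on $\mathbb T$ with*

$$
g_1(\cdot-\alpha)-g_1+g_2(\cdot-\beta)-g_2=\chi .
$$

**Lemma 5** *The function $\Psi$ is finite almost everywhere. If $1\le\lambda_k\le\sqrt k$ and $\lambda_k\to\infty$, then there is a $z$ with $\Psi(z)<\infty$ such that $\|kz\|<\lambda_k/k$ for infinitely many primes $k$.*

**Theorem 2** (a) *For every positive function $\sigma$ with $\sigma(h)\to0$ as $h\to0$, there is an instance $\mathcal I(z,M)$ such that*

$$
\mathrm{OPT}(\tau)-\mathrm{OPT}_h([\tau]_h)\ \ge\ \sigma(h)\sqrt h
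$$

*along a sequence $h\to0$.*

(b) *For almost every $z$ and all sufficiently large $M$, depending on $z$, the same difference is at least $h^{2/3}/12$ along a sequence $h\to0$.*

*Proof* Suppose that $\Psi(z)<\infty$. After adding constants, the functions of Lemma 4 are nonnegative. Let $M\ge\sup(g_1+g_2)$.

At time $\theta\in[0,1)$, send flow at rate $g_1(\theta)$ along whichever of the arcs with transit times $\alpha$ and $1+\alpha$ arrives during $[1,2)$. Do the same for $g_2$ and $\beta$. Send the remaining rate $M-g_1(\theta)-g_2(\theta)$ along the arc with transit time $1$. By Lemma 4, flow arrives at $w$ at rate exactly $q$. Hence $\mathrm{OPT}(\tau)=M$.

Now let $k\ge25$ be odd, and suppose that $\|kz\|<\lambda/k$ with $1\le\lambda\le\sqrt k$. Put $h:=1/N$, where $N:=2k\lfloor k/(5\lambda)\rfloor$. Then

$$
\frac{5\lambda}{2k^2}\le h\le\frac{5\lambda}{k^2},\qquad h\le\frac1{2k}.
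$$

Each transit time is at distance less than $\lambda/k^2<h/2$ from a multiple of $1/k$, so it is rounded to that multiple. Since $N$ is even, the capacities are constant on the cells.

Consider a flow of value $M-\Delta$ for the rounded transit times. Let $\tilde p$ be its rate out of $v$ and $\tilde q$ its rate into $w$. Then $\|p-\tilde p\|_1=\|q-\tilde q\|_1=\Delta$. The function $\mathbf e(-k\theta)$ is invariant under shifts by the rounded transit times. So it has the same integral against $\tilde p$ as against $\tilde q$. Since $k$ is odd,

$$
2\Delta\ \ge\ \Big|\int(q-p)(\theta)\,\mathbf e(-k\theta)\,d\theta\Big|=|\hat\chi(k)|\ \ge\ \frac1{2k}.
$$

Consequently $\Delta\ge\frac1{4k}\ge\sqrt h/(9\sqrt\lambda)$.

For (a), apply Lemma 5 with $\lambda_k$ growing so slowly that $\sup_{h\le1/k}\sigma(h)\le1/(9\sqrt{\lambda_k})$ for large $k$. For (b), Gallagher's theorem shows that almost every $z$ satisfies $\|kz\|<k^{-1/2}$ for infinitely many odd $k$. With $\lambda=\sqrt k$ we have $h\le5k^{-3/2}$, and hence $\frac1{4k}\ge h^{2/3}/12$. ∎

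### 4.2 Arbitrary steps and roundings

Theorem 2 leaves open whether the loss can be avoided by choosing the step and the rounding well. To rule this out, we need an instance that suffers from every small perturbation. The following lemma provides it.

The idea is that any perturbation $\beta'$ of $\beta$ nearly resonates with some frequency $n$ of size about $|\beta'-\beta|^{-1/2}$. A flow with small loss must then oscillate at frequency $n$. We arrange that the capacity constraints leave no room for this oscillation.

**Lemma 6** *Let $\beta$ be a quadratic irrational. There is a continuous function $g:\mathbb T\to[0,1]$ such that $f:=g(\cdot-\beta)-g$ is $C^1$ and the following holds. If $\varepsilon:=|\beta'-\beta|$ is positive and sufficiently small, then every measurable $G:\mathbb T\to[0,1]$ satisfies*

$$
\|G(\cdot-\beta')-G-f\|_{L^1(\mathbb T)}\ \ge\ \sqrt\varepsilon\,\big(\log_2(1/\varepsilon)\big)^{-13}.
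$$

*Proof* All implied constants depend only on $\beta$ and on the function $g$ constructed from it.

*Step 1: construction of $g$.* Put $\mu(n):=n\|n\beta\|$. Since $\beta$ is a quadratic irrational, there is a $\kappa>0$ with $\mu(n)\ge\kappa$ for all $n\ge1$. For $j\ge1$, let

$$
\mathcal N_j:=\{n:\ 2^{j-1}\le n<2^j,\ \mu(n)\le j^7\}.
$$

The points $n\beta$ with $0\le n<2^j$ have mutual distance at least $\kappa2^{-j}$ in $\mathbb T$. Ordering them by their distance from $0$ shows that

$$
|\mathcal N_j|=O(j^7),\qquad\sum_{n\in\mathcal N_j}\frac1{\mu(n)}=O(j).
$$

By the Salem–Zygmund inequality, the signs in

$$
g_j(\theta):=j^{-12}\sum_{n\in\mathcal N_j}\pm\,\mu(n)^{-1/2}\operatorname{Re}\mathbf e(n\theta)
$$

can be chosen so that $\|g_j\|_\infty=O(j^{-11})$. The function $\sum_jg_j$ has absolutely summable Fourier coefficients, and it is not constant because $1\in\mathcal N_1$. Let $g$ be its image under the increasing affine map that makes $\min g=0$ and $\max g=1$.

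We have $\hat f(n)=(\mathbf e(-n\beta)-1)\hat g(n)$. Thus $n|\hat f(n)|$ has the exact order $j^{-12}\mu(n)^{1/2}$ for $n\in\mathcal N_j$, and it vanishes for all other $n\ge1$. Its sum over $\mathcal N_j$ is $O(j^{-12+7+7/2})=O(j^{-3/2})$. Hence $f$ is $C^1$.

*Step 2: a resonant frequency.* Put $\ell:=\log_2(1/\varepsilon)$, and suppose that $G$ violates the claimed inequality. Then

$$
\big|(\mathbf e(-k\beta')-1)\hat G(k)-\hat f(k)\big|\le\sqrt\varepsilon\,\ell^{-13}\qquad\forall k\in\mathbb Z.\tag{5}
$$

Let $Q:=\lceil\ell^3/\sqrt\varepsilon\rceil$. By Dirichlet's theorem, there is an $n$ with $1\le n\le Q$ and $\|n\beta'\|\le1/Q$. For small $\varepsilon$ we have $n\varepsilon\le\frac12$, so

$$
|\mu(n)-n^2\varepsilon|\le n/Q\le1 .
$$

Together with $\mu(n)\ge\kappa$, this gives

$$
n=\Omega(\varepsilon^{-1/2}),\qquad\mu(n)=O(\ell^6),\qquad\mu(n)=\Omega(n^2\varepsilon).
$$

For small $\varepsilon$, it follows that $n\in\mathcal N_j$ for some $j$ between $\ell/3$ and $\ell$. By Step 1, $|\hat f(n)|=\Omega(\ell^{-12}\sqrt\varepsilon)$. Since $|\mathbf e(-n\beta')-1|\le7/Q$, inequality (5) yields

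$$
|\hat G(n)|=\Omega(\ell^{-9}).\tag{6}
$$

*Step 3: frequencies near $0$ and near $n$.* Let $K:=\lceil\varepsilon^{-1/8}\rceil$ and $0<|k|<K$. Then

$$
\|k\beta'\|\ge\kappa/K-K\varepsilon,\qquad\|(n+k)\beta'\|\ge\|k\beta'\|-1/Q,
$$

so both distances are $\Omega(1/K)$. Furthermore,

$$
\hat f(k)=(\mathbf e(-k\beta')-1)\hat g(k)+O(K\varepsilon),\qquad\hat f(n+k)=O(1/n)=O(\sqrt\varepsilon).
$$

By (5), both $\hat G(k)-\hat g(k)$ and $\hat G(n+k)$ are $O(K\sqrt\varepsilon)$. Therefore

$$
\sum_{0<|k|<K}\big(|\hat G(k)-\hat g(k)|+|\hat G(n+k)|\big)=O(\varepsilon^{1/4}).\tag{7}
$$

*Step 4: the capacity constraints.* The Fejér kernel $F(\theta):=\sum_{|k|<K}(1-|k|/K)\mathbf e(k\theta)$ is nonnegative and has integral $1$. Convolution with $F$ changes the sum of the $g_j$ with $2^j\le\sqrt K$ by $O(K^{-1/2})$. The remaining $g_j$ have $j\ge\ell/16$, so their norms sum to $O(\ell^{-10})$. Hence $\|F*g-g\|_\infty=O(\ell^{-10})$. By (7),

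$$
F*G=g+\big(\hat G(0)-\hat g(0)\big)+O(\ell^{-10})\qquad\text{uniformly on }\mathbb T .
$$

Since $G\ge0$, evaluation at a zero of $g$ gives $\hat G(0)-\hat g(0)\ge-O(\ell^{-10})$. Evaluation at a point $\theta^*$ with $g(\theta^*)=1$ then gives

$$
\int_0^1(1-G(\theta))\,F(\theta^*-\theta)\,d\theta=O(\ell^{-10}).
$$

The integrand is nonnegative because $G\le1$. So its $n$th Fourier coefficient is also $O(\ell^{-10})$. Since $n>K$, this coefficient equals

$$
-\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)\mathbf e(k\theta^*)\,\hat G(n+k)=-\hat G(n)+O(\varepsilon^{1/4}),
$$

where we used (7). For small $\varepsilon$ this contradicts (6). ∎

We can now show that the exponent in Theorem 1(c) is optimal.

**Theorem 3** *For every $r\ge3$ there is an acyclic four-node instance without storage or costs, with piecewise $C^1$ capacities and nonnegative transit times of rational rank $r$, that has the following property. For all $C,\delta>0$, all sufficiently small $h$, and all $\tau'\in(h\mathbb Z)^E$ with $\|\tau'-\tau\|_\infty\le Ch$,*

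$$
\mathrm{OPT}(\tau)-\mathrm{OPT}_h(\tau')\ \ge\ h^{\frac r{2r-2}+\delta}.
$$

*Proof* Let $d:=r-1$, and let $\beta_1,\dots,\beta_d$ be the fractional parts of the square roots of the first $d$ primes. The numbers $1,\beta_1,\dots,\beta_d$ are linearly independent over $\mathbb Q$. Let $g^{(i)}$ and $f^{(i)}$ be the functions that Lemma 6 provides for $\beta_i$.

The middle arcs have transit times $0,1,\beta_1,\dots,\beta_d$. For $i=1,\dots,d$, put

$$
p=1\ \text{ on }[3i,3i+1),\qquad q=1+f^{(i)}\ \text{ on }[3i+\beta_i,\,3i+1+\beta_i).
$$

The middle arcs with transit times $0$ and $1$ have capacity $p$. The arc with transit time $\beta_i$ has capacity $1$ on $[3i,3i+1)$.

At time $3i+\theta$ with $0\le\theta<1$, send flow at rate $g^{(i)}(\theta)$ along the arc with transit time $\beta_i$. Send the remaining rate $1-g^{(i)}(\theta)$ along the arc with transit time $1$ if $\theta<\beta_i$, and along the arc with transit time $0$ otherwise. Flow arrives at $w$ at rate exactly $q$, so $\mathrm{OPT}(\tau)=d$.

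Let $\sigma$, $\sigma+P$ and $\sigma+P\beta_i'$ be the rounded transit times of the middle arcs with transit times $0$, $1$ and $\beta_i$. Then $\sigma$, $P-1$ and $\beta_i'-\beta_i$ are $O(h)$. Moreover, $N:=P/h$ and all $N\beta_i'$ are integers. By Schmidt's theorem, there is an index $i$ with

$$
|\beta_i'-\beta_i|\ \ge\ \|N\beta_i\|/N\ \ge\ h^{1+1/d+o(1)}.\tag{8}
$$

Take an optimal flow for $\tau'$ with the original capacities, and write its value as $d-\Delta$. Its rate out of $v$ and its rate into $w$ differ from $p$ and $q$, respectively, by $O(\Delta+h)$ in $L^1$.

For small $h$ the $d$ time windows do not interact. Restrict the flow to the $i$th window and move the origin of time to $3i$. Let $x_0,x_1,x_\beta$ be the rates on the three open middle arcs, and let $\tilde p$ and $\tilde q$ be the rates out of $v$ and into $w$. Then

$$
\tilde p=x_0+x_1+x_\beta,\qquad\tilde q(\cdot+\sigma)=x_0+x_1(\cdot-P)+x_\beta(\cdot-P\beta_i').
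$$

For an integrable function $H$ on $\mathbb R$, define $H^\circ(\theta):=\sum_{j\in\mathbb Z}H(P(\theta+j))$ on $\mathbb T$. Note that $\|H^\circ\|_1\le\|H\|_1/P$. The two equations give

$$
\tilde q(\cdot+\sigma)^\circ-\tilde p^{\,\circ}=x_\beta^\circ(\cdot-\beta_i')-x_\beta^\circ .
$$

The capacities are piecewise $C^1$, and $\sigma$ and $P-1$ are $O(h)$. So the left side differs from $(1+f^{(i)})-1=f^{(i)}$ by $O(\Delta+h)$ in $L^1(\mathbb T)$.

Since $0\le x_\beta\le1$ and $x_\beta$ vanishes outside $[0,1)$, the function $G:=\min\{x_\beta^\circ,1\}$ differs from $x_\beta^\circ$ by $O(h)$ in $L^1(\mathbb T)$. Lemma 6 and (8) now give

$$
\Delta+h\ \ge\ h^{(1+1/d)/2+o(1)}=h^{\frac r{2r-2}+o(1)} .
$$

As $r/(2r-2)\le3/4$, terms of order $h$ are negligible. The theorem follows from (4). ∎

## 5 Time expansion of higher order

Rounding a transit time amounts to interpolating a shifted function from a single grid point. We now use $L$ grid points. For an arc $e$, let $\omega_{e,l}$ be the Lagrange weights for interpolation at $\tau_e/h$ from the $L$ nearest integers $l$, and put $\omega_{e,l}:=0$ for all other $l$. These weights sum to $1$. They are known in signal processing as fractional delay filters [11].

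Let $\varphi_{L,a}$ be the $L$-fold convolution of the uniform density on $[0,a]$. The next lemma is proved in Appendix B.

**Lemma 7** *All weights satisfy $|\omega_{e,l}|\le1$. If $H=F*\varphi_{L,a}$ for a measurable $F:\mathbb R\to[0,1]$, then for either choice of sign,*

$$
\Big|H(\theta\pm\tau_e)-\sum_l\omega_{e,l}H(\theta\pm lh)\Big|\le(h/a)^L\qquad\forall\theta\in\mathbb R.
$$

### 5.1 Time-dependent data

Let $u_e[j]$ and $c_e[j]$ be the values of $u_e^h$ and $c_e^h$ on the $j$th cell. We keep the flow variables $x_e[j]$ of the time-expanded network, but define the excess by

$$
y_v[j]:=\sum_{e\in\delta^-(v)}\sum_l\omega_{e,l}\,x_e[j-l]-\sum_{e\in\delta^+(v)}x_e[j].
$$

Write $z^-:=\max\{-z,0\}$. The *deficit* of an inner node $v$ is $R_v:=\sum_jy_v[j]^-$ if $v\notin W$, and $R_v:=\max_j\big(\sum_{i\le j}y_v[i]\big)^-$ if $v\in W$. The *time expansion of order $L$* is

$$
\begin{aligned}
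\max\quad&h\Big(\sum_{e\in\delta^-(t)}\sum_jx_e[j]-\sum_{e\in E}\sum_jc_e[j]x_e[j]-\sum_{v\text{ inner}}R_v\Big)\\
\text{s.t.}\quad&0\le x_e[j]\le u_e[j]\qquad\forall e\in E,\ j\in\mathbb Z .
\end{aligned}\tag{P$_{h,L}$}
$$

With $O(1)$ auxiliary variables per node and layer, this is a finite linear program. Denote its value by $\mathrm{OPT}_{h,L}$.

**Theorem 4** *For every instance of (P), every $h\le1$ and every $L\ge1$,*

$$
|\mathrm{OPT}(\tau)-\mathrm{OPT}_{h,L}|\ \le\ (2L^2B+U)\,h^{L/(L+1)}.
$$

*In particular, for $h\le\frac12$ the choice $L=\lceil\log_2(1/h)\rceil$ gives the error $O((B+U)\,h\log^2(1/h))$, uniformly in the transit times.*

*Proof* Put $A_eF:=\sum_l\omega_{e,l}F(\cdot+lh)$. By Lemma 7, these delay operators have norm at most $L$.

The number $-R_v$ is the minimum of $\sum_j\pi_v[j]y_v[j]$ over all sequences with values in $[0,1]$, nonincreasing if $v\in W$. By the discrete analogue of (3) and the minimax theorem, $\mathrm{OPT}_{h,L}$ is the minimum of $D_A^h$ over the potentials in $\Pi$ that are constant on cells. Averaging over cells commutes with $A_e$, so by Jensen's inequality it does not increase $D_A^h$. Hence $\mathrm{OPT}_{h,L}=\min_\Pi D_A^h$. By Lemma 2(i), this is within $LBh$ of $\inf_\Pi D_A$.

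For $\pi\in\Pi$, let $\tilde\pi:=\pi*\varphi_{L,a}$. By Lemma 2(ii), passing from $\pi$ to $\tilde\pi$ increases each of $D_A$ and $D_\tau$ by at most $L^2Ba$. By Lemma 7, $|D_A(\tilde\pi)-D_\tau(\tilde\pi)|\le U(h/a)^L$. Therefore

$$
\big|\inf_\Pi D_A-\min_\Pi D_\tau\big|\le L^2Ba+U(h/a)^L .
$$

The choice $a=h^{L/(L+1)}$ completes the proof. ∎

### 5.2 Multicommodity flows

We finally consider the setting of Fleischer and Skutella [2]. Capacities $u_e$ are constant, transit times are nonnegative, and storage is unlimited. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i$, a demand $d_i$ and constant costs $c_e^i\ge0$. Its flow $x^i$ satisfies the node constraints of (P) and uses no arc entering $s_i$ or leaving $t_i$. The commodities share the capacities, that is, $\sum_ix_e^i\le u_e$.

The flow has *time horizon* $T$ if every $x_e^i$ vanishes outside $[0,T-\tau_e]$. We ask whether the demands can be met with time horizon $T$ and total cost at most $\Gamma$. Arcs with $\tau_e>T$ and isolated nodes may be deleted.

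Given $\varepsilon,\lambda\in(0,\frac12]$, put

$$
L:=\lceil\log_2(2|E|/\lambda)\rceil,\qquad h:=\frac{\varepsilon T}{5L},\qquad J_e:=\Big\lceil\frac{T-\tau_e}h\Big\rceil+2L .
$$

We use variables $X_e^i[j]$, $1\le j\le J_e$, for the cumulative inflow of commodity $i$ into $e$. Set $X_e^i[j]:=0$ for $j\le0$ and $X_e^i[j]:=X_e^i[J_e]$ for $j>J_e$. On arcs that commodity $i$ may not use, its variables are zero. Consider the following system, where $v$ ranges over $V\setminus\{s_i,t_i\}$:

$$
\begin{aligned}
&X_e^i[j-1]\le X_e^i[j]\le d_i,\qquad\sum_i\big(X_e^i[j]-X_e^i[j-1]\big)\le hu_e,\\
&\sum_{e\in\delta^-(v)}\sum_l\omega_{e,l}X_e^i[j-l]-\sum_{e\in\delta^+(v)}X_e^i[j]\ \ge\ -2^{-L}d_i\,|\delta^-(v)|,\\
&\sum_{e\in\delta^-(t_i)}X_e^i[J_e]\ge d_i,\qquad\sum_{i,e}c_e^iX_e^i[J_e]\le\Gamma .
\end{aligned}\tag{M}
$$

It has $N=O(\varepsilon^{-1}\log(|E|/\lambda))$ time layers, $O(k|E|N)$ variables and distinct constraints, and $O(k|E|NL)$ nonzero coefficients.

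**Theorem 5** *In the setting above, if the demands can be met with time horizon $T$ and cost at most $\Gamma$, then (M) is feasible. Conversely, if (M) is feasible, then the demands $(1-\lambda)d_i$ can be met with time horizon $(1+\varepsilon)T$ and cost at most $\Gamma$.*

*Proof* Put $\varphi:=\varphi_{L,2h}$. This density is supported in $[0,2Lh]$, and the error bound of Lemma 7 is $2^{-L}$.

Let $x$ meet the demands. We may assume that $\int x_e^i\le d_i$ for all $e$ and $i$. To see this, round the transit times down to multiples of a small number $\eta$, which preserves feasibility because of storage. Average $x^i$ over cells of length $\eta$, and decompose the resulting static flow into paths and cycles. Discard the cycles. Whenever a path returns to a node of $G$, replace the detour by waiting. The new flow sends at most $d_i$ units over each arc and is bounded by the cell averages of $x^i$. Now take a weak\* limit along a sequence $\eta\to0$. The limit is bounded by $x^i$. The cumulative flows are uniformly Lipschitz and converge uniformly, so the limit meets the demand and is feasible for $\tau$.

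Let $X_e^i(\theta):=\int_{-\infty}^\theta x_e^i\in[0,d_i]$, and set $X_e^i[j]:=(X_e^i*\varphi)(jh)$. Convolution preserves monotonicity, the capacity constraints, nonnegativity of storage and the total flow on each arc. This gives the first and third lines of (M). The second line follows from Lemma 7.

Conversely, take a solution of (M). Let $\tilde X_e^i$ be the convolution of $\varphi$ with the step function $\theta\mapsto X_e^i[\lfloor\theta/h\rfloor]$. Its derivative is

$$
\tilde x_e^i(\theta)=\sum_j\big(X_e^i[j]-X_e^i[j-1]\big)\,\varphi(\theta-jh)\ \ge0 .
$$

We have $h\sum_j\varphi(\theta-jh)=1$ almost everywhere, since the uniform density on $[0,2h]$ has this property and convolution preserves it. Hence $\sum_i\tilde x_e^i\le u_e$. The cost of $\tilde x$ is at most $\Gamma$. All flow has left $e$ by the time

$$
(J_e+2L)h+\tau_e\le T+(4L+1)h\le(1+\varepsilon)T .
$$

The second line of (M) holds for the step functions at all real times, with shifts by $lh$. It therefore also holds for $\tilde X$. Applying Lemma 7 once more, we find that the storage of $\tilde x^i$ for the true transit times satisfies

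$$
\tilde Y_v^i\ \ge\ -2^{1-L}d_i\,|\delta^-(v)| .
$$

Now consider (P) for commodity $i$ alone, with capacities $\tilde x^i$ and zero costs. By (1) and (2), it has a feasible solution of value at least $(1-2^{1-L}|E|)d_i\ge(1-\lambda)d_i$. These solutions are bounded by the $\tilde x^i$. So together they obey the capacities, the budget and the time horizon. ∎

Replacing the resulting rates $x(\theta)$ by $x((1-\lambda)\theta)$ meets the full demands, and multiplies the time horizon and the cost by at most $1/(1-\lambda)$. The construction in [2] keeps the budget exactly and yields a static multicommodity flow problem, but it uses $O(|V|/\varepsilon^2)$ layers. For $\lambda=\varepsilon$, system (M) reduces this number by a factor of $|V|/\varepsilon$, up to a logarithm. This comparison concerns the size of the formulations, not the running time of a particular solver.

## References

1. T. Bläsius, A. Feilhauer, and J. Westenfelder. Dynamic flows with time-dependent capacities. arXiv:2302.07657, 2023.
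2. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.
3. L. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.
4. L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.
5. P. X. Gallagher. Metric simultaneous Diophantine approximation (II). *Mathematika*, 12:123–127, 1965.
6. J.-P. Kahane. *Some Random Series of Functions*. Second edition, Cambridge University Press, 1985.
7. R. Koch and E. Nasrabadi. Continuous-time dynamic shortest paths with negative transit times. Preprint, Technische Universität Berlin.
8. R. Koch and E. Nasrabadi. Flows over time in time-varying networks: Optimality conditions and strong duality. arXiv:1401.6053, 2014.
9. L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, New York, 1974.
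10. N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Computational Mathematics and Mathematical Physics*, 16(6):105–119, 1976.
11. T. I. Laakso, V. Välimäki, M. Karjalainen, and U. K. Laine. Splitting the unit delay. *IEEE Signal Processing Magazine*, 13(1):30–60, 1996.
12. M. Laczkovich. Equidecomposability and discrepancy; a solution of Tarski's circle-squaring problem. *Journal für die reine und angewandte Mathematik*, 404:77–117, 1990.
13. A. S. Marks and S. T. Unger. Borel circle squaring. *Annals of Mathematics*, 186:581–605, 2017.
14. A. B. Philpott. Continuous-time flows in networks. *Mathematics of Operations Research*, 15:640–661, 1990.
15. A. B. Philpott and M. Craddock. An adaptive discretization algorithm for a class of continuous network programs. *Networks*, 26:1–11, 1995.
16. M. C. Pullan. A study of general dynamic network programs with arc time-delays. *SIAM Journal on Optimization*, 7:889–912, 1997.
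17. W. M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. *Acta Mathematica*, 125:189–201, 1970.
18. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

## A Preliminaries from analysis and number theory

Below, $C$ denotes an absolute constant.

**Minimax theorem [18].** Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $\Lambda:X\times Y\to\mathbb R$ is affine and continuous in each variable separately, then $\max_X\inf_Y\Lambda=\inf_Y\max_X\Lambda$.

**Dirichlet's theorem.** For $z\in\mathbb R$ and an integer $Q\ge1$, some $n\in\{1,\dots,Q\}$ satisfies $\|nz\|\le1/Q$. For $z\in\mathbb R^d$, infinitely many integers $N\ge1$ satisfy $\|Nz\|\le N^{-1/d}$.

**Schmidt's theorem [17].** Let $z\in\mathbb R^d$ have algebraic coordinates such that $1,z_1,\dots,z_d$ are linearly independent over $\mathbb Q$. For every $\delta>0$, we have $\|Nz\|\ge N^{-1/d-\delta}$ for all sufficiently large integers $N$.

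**Gallagher's theorem [5].** Let $a_k\ge0$, not necessarily monotone, with $\sum_ka_k^2=\infty$. Then almost every $z\in\mathbb R^2$ satisfies $\|kz\|<a_k$ for infinitely many $k$.

**Erdős–Turán inequality [9].** Let $\nu$ be the uniform distribution on a finite multiset in $\mathbb T$. For every interval $I\subseteq\mathbb T$ and every integer $H\ge1$,

$$
\big|\nu(I)-|I|\big|\le C\Big(\frac1H+\sum_{n=1}^H\frac{|\hat\nu(n)|}n\Big).
$$

**Salem–Zygmund inequality [6].** For real numbers $a_1,\dots,a_N$ with $N\ge2$, there are signs such that

$$
\sup_\theta\Big|\sum_{n=1}^N\pm a_n\operatorname{Re}\mathbf e(n\theta)\Big|\le C\Big(\log N\sum_{n=1}^Na_n^2\Big)^{1/2}.
$$

## B Proofs of technical lemmas

In this appendix, $C$ denotes absolute constants that may change from line to line.

*Proof (of Lemma 4)* Write $z=(\alpha,\beta)$. Let $S_\alpha F:=F(\cdot-\alpha)$, and define $S_\beta$ likewise. For $R=1,2,4,\dots$, put

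$$
\chi_R:=\Big(\frac1R\sum_{i=0}^{R-1}S_\alpha^i\Big)^2\Big(\frac1R\sum_{i=0}^{R-1}S_\beta^i\Big)^2\chi .
$$

This is the convolution of $\chi$ with the uniform distribution $\nu$ on a multiset of $R^4$ points. Summing geometric series gives $|\hat\nu(n)|\le\min\{1,(R\|nz\|)^{-2}\}$. Each value of $\chi_R$ has the form $2\nu(I)-1$ for an interval $I$ of length $\frac12$. The Erdős–Turán inequality with $H=R^2$ therefore yields

$$
\|\chi_R\|_\infty\le C\Big(R^{-2}+\sum_{n\le R^2}\frac1n\min\{1,(R\|nz\|)^{-2}\}\Big).
$$

For $\rho>0$, the sum of $R\min\{1,(R\rho)^{-2}\}$ over the powers of two $R\ge\sqrt n$ is at most $4\min\{1/\rho,\,1/(\sqrt n\rho^2)\}$. Hence

$$
\sum_RR\,\|\chi_R\|_\infty\le C(1+\Psi(z))<\infty .\tag{9}
$$

In particular, $\chi=\chi_1=\sum_R(\chi_R-\chi_{2R})$ with uniform convergence.

We have

$$
\chi_{2R}=\Big(\frac{1+S_\alpha^R}2\Big)^2\Big(\frac{1+S_\beta^R}2\Big)^2\chi_R .
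$$

So $\chi_R-\chi_{2R}$ is a convex combination of the functions $(1-S_\alpha^{aR}S_\beta^{bR})\chi_R$ with $a,b\in\{0,1,2\}$. Moreover,

$$
1-S_\alpha^{aR}S_\beta^{bR}=-(S_\alpha-1)\sum_{0\le i<aR}S_\alpha^iS_\beta^{bR}-(S_\beta-1)\sum_{0\le i<bR}S_\beta^i .
$$

Thus $\chi_R-\chi_{2R}=(S_\alpha-1)g_{1,R}+(S_\beta-1)g_{2,R}$ with functions $g_{1,R},g_{2,R}$ bounded by $2R\|\chi_R\|_\infty$. By (9), their sums over $R$ converge uniformly to the required functions. ∎

*Proof (of Lemma 5)* Integration over the level sets of $\|z\|$ gives

$$
I_n:=\int_{\mathbb T^2}\psi_n\le Cn^{-3/2}\log(2n).
$$

The map $z\mapsto nz$ preserves Lebesgue measure on $\mathbb T^2$. So $\Psi$ is integrable, and hence finite almost everywhere.

For a prime $k$, put $\rho:=\lambda_k/k^2$. Let $\nu_k$ be the distribution of $a/k+\xi$ on $\mathbb T^2$, where $a$ is uniform in $\{0,\dots,k-1\}^2$ and $\xi$ is independent and uniform in $(-\rho,\rho)^2$. This measure is absolutely continuous and is concentrated on the open set $O_k:=\{z:\|kz\|<\lambda_k/k\}$. It converges weakly to Lebesgue measure as $k\to\infty$. We claim that

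$$
\int\psi_n(nz)\,d\nu_k(z)\le CI_n+\frac{C\gcd(n,k)^2}{n^2\lambda_k}.\tag{10}
$$

Let $k':=k/\gcd(n,k)$. Under $\nu_k$, the point $nz$ is the sum of $n\xi$ and a uniform point $\zeta$ of the grid of mesh $1/k'$ in $\mathbb T^2$. If $n\rho\ge1/k'$, this sum has density at most $C$, and (10) follows. Otherwise we distinguish two kinds of grid points.

- If $\|\zeta\|>3/k'$, every point $\zeta'$ of the grid cell centered at $\zeta$ satisfies $\|\zeta'\|\le2\|\zeta+n\xi\|$. Hence $\psi_n(\zeta+n\xi)\le4\psi_n(\zeta')$. Together these grid points contribute at most $4I_n$.
- There are at most $49$ other grid points, each of probability $k'^{-2}$. For each of them, the expectation of $1/\|\zeta+n\xi\|$ is at most $C/(n\rho)$. Together they contribute at most $C/(k'^2n^2\rho)$.

This proves (10). Since $k$ is prime, the last term of (10) sums over all $n$ to at most $C/\lambda_k$.

Choose $b$ such that $\{\Psi<b\}$ has positive measure. Let $X$ be the support of Lebesgue measure restricted to this set. Then $X$ is compact and nonempty. Since $\Psi$ is lower semicontinuous, $\Psi\le b$ on $X$.

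Let $O$ be an open set that meets $X$. For some $\gamma>0$, the set $O\cap\{\Psi<b-\gamma\}$ has measure $m>0$. By (10), there is an $n_0$ such that

$$
\int\sum_{n>n_0}\psi_n(nz)\,d\nu_k(z)\le\frac{\gamma m}2
$$

for all large primes $k$. The set

$$
O':=\Big\{z\in O:\ \sum_{n\le n_0}\psi_n(nz)<b-\gamma\Big\}
$$

is open and has Lebesgue measure at least $m$. So $\nu_k(O')>m/2$ for large $k$. Markov's inequality now gives $\nu_k(O\cap\{\Psi<b\})>0$. Consequently, $O\cap O_k\cap\{\Psi<b\}$ has positive Lebesgue measure, and therefore meets $X$.

We have shown that, for every $k_0$, the union of the sets $O_k\cap X$ over the primes $k\ge k_0$ is open and dense in $X$. By Baire's theorem, some $z\in X$ lies in infinitely many of the $O_k$. ∎

*Proof (of Lemma 7)* Put $y:=\tau_e/h$. If $y$ is an integer, both claims are trivial. Otherwise, after a translation and possibly a reflection, we have $0<y\le\frac12$, and the interpolation nodes are $-m,\dots,m'$ with $m'\in\{m,m+1\}$. Then

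$$
\omega_0=\prod_{i=1}^m\Big(1+\frac yi\Big)\prod_{i=1}^{m'}\Big(1-\frac yi\Big)\in(0,1],\qquad
\frac{|\omega_l|}{\omega_0}=\frac y{|y-l|}\cdot\frac{m!\,m'!}{(m+l)!\,(m'-l)!}\le1 .
$$

This proves the first claim.

The function $H^{(L-1)}$ is Lipschitz. Its derivative is almost everywhere $a^{-L}$ times an $L$th difference of $F$, so $\|H^{(L)}\|_\infty\le(2/a)^L$. The $i$th nearest multiple of $h$ has distance at most $ih/2$ from $\tau_e$. By the remainder estimate for Lagrange interpolation, the error is at most

$$
\frac{\|H^{(L)}\|_\infty}{L!}\prod_{i=1}^L\frac{ih}2\ \le\ \Big(\frac ha\Big)^L .
$$

∎
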